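\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\xs}{x^{\star}}

\title{Best-Iterate and Last-Iterate Rates of Extragradient-Type Methods:\\ One Descent Lemma, Applied Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Lipschitz equation $Fx=0$, the extragradient and past-extragradient methods have an $\mathcal{O}(1/\sqrt{k})$ best-iterate rate under a weak-Minty condition. Under co-hypomonotonicity, the last iterate has the same rate. Existing proofs derive one descent estimate for the distance to a solution and another for the residual. We observe that the second derivation is unnecessary, because the values of $F$ along the iterates satisfy the same inequalities as the iterates themselves. This gives a short, self-contained proof of the unified convergence theorem in Tran-Dinh's 2023 survey, with all of its conclusions and constants. The same observation yields by hand the larger last-iterate ranges previously found with computer assistance.
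\end{abstract}

\section{Introduction}

Korpelevich's extragradient (EG) method \cite{Kor} and Popov's past-extragradient method \cite{Pop} are basic algorithms for minimax problems and variational inequalities. Tran-Dinh's survey \cite{TD} collects their sublinear rates for equations in its first main result, \cite[Theorem~3.1]{TD}. This paper gives a simpler proof of that theorem.

\medskip\noindent\textbf{Problem statement.}
Given a Lipschitz continuous mapping $F:\R^p\to\R^p$, we consider the equation
\begin{equation}\label{NE}\tag{NE}
\text{Find $\xs\in\R^p$ such that}\quad F\xs=0.
\end{equation}

\noindent\textbf{Related work.}
Best-iterate rates under the weak-Minty condition were obtained in \cite{DDJ,PLP} for EG and in \cite{Boh} for Popov's method; see also the recent work \cite{Bi}. Last-iterate rates for monotone $F$ are due to \cite{GPDO,GLG,GTG,COZ}. They were extended to co-hypomonotone $F$ in an unpublished report of Luo and Tran-Dinh (see \cite[Remark~3.2]{TD}). The admissible range was then enlarged in \cite{GTHG} by computer-assisted proofs. Elementary analyses covering both methods appear in \cite{TD,TN}, and recent analyses of monotone EG include \cite{ULG,SK}.

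The proofs known to us establish the decrease of the distance and the decrease of the residual by separate computations. For monotone EG, both computations are already short, and both produce the factor $1-L^2\eta^2$; see \cite[(2.10) and (2.13)]{ULG}. For the full theorem, \cite{TD} uses two one-iteration lemmas with three free parameters, followed by four separately tuned descent estimates.

\medskip\noindent\textbf{What does this paper contribute?}
We replace these by one descent lemma with no free parameter. To see the idea, suppose that $F$ is linear. The image under $F$ of a run of the method is then another run, so the distance estimate for the second run is a residual estimate for the first. For nonlinear $F$ the image is no longer a run. However, it still satisfies every inequality that the distance estimate uses (Lemma~\ref{le:two}). We have not found this observation in the literature.

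The other ingredients are known. The three-point identity in Lemma~\ref{le:descent} underlies the hybrid proximal extragradient method \cite{SS}. Its use on operator values, and the weight $\hat\kappa$ below, appear in the residual estimate of \cite{TD}. Viewing the two-stepsize method as a relaxation is also standard; see, e.g., \cite{PXC}. Our proofs invoke no outside result.

\medskip\noindent\textbf{What is not covered?}
We do not treat the theorems of \cite{TD} on inclusions or accelerated methods. Nor do we seek the widest best-iterate ranges, for which see \cite{PLP,Boh,GTHG,Bi}. One stepsize interval in \cite[Theorem~3.1]{TD} is misprinted. We use the condition that its constants and its proof require, and Remark~\ref{re:step} shows that the printed version is false.

\medskip\noindent\textbf{Paper outline.}
Section~\ref{sec:bg} fixes the assumptions. Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:more} applies the same idea to larger parameter ranges.

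\section{Background and Preliminary Results}\label{sec:bg}

Throughout, $F\xs=0$, and $F$ is $L$-Lipschitz continuous with $L>0$, that is, $\norm{Fx-Fy}\le L\norm{x-y}$ for all $x,y$. Let $\rho\ge0$.

\medskip\noindent\textbf{(a) Weak-Minty solutions.}
We call $\xs$ a $\rho$-weak-Minty solution if $\ip{Fx,x-\xs}\ge-\rho\norm{Fx}^2$ for all $x$.

\medskip\noindent\textbf{(b) Co-hypomonotonicity.}
We call $F$ $\rho$-co-hypomonotone if $\ip{Fx-Fy,x-y}\ge-\rho\norm{Fx-Fy}^2$ for all $x,y$. In this case, every zero of $F$ is a $\rho$-weak-Minty solution.

\section{Extragradient-Type Methods for Nonlinear Equations}\label{sec:main}

\subsection{The class of methods}

Fix $\eta>0$ and $\beta\in(0,1]$, and put $\gamma:=\eta/\beta$. Given $x^0$ and $y^{-1}:=x^0$, the scheme for \eqref{NE} is
\begin{equation}\label{EG}\tag{EG}
y^k:=x^k-\gamma Fv^k,\qquad x^{k+1}:=x^k-\eta Fy^k\qquad(k\ge0),
\end{equation}
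with one of two choices of $v^k$.
\begin{itemize}
\item \textbf{Option 1:} $v^k:=x^k$. This is EG, called EG+ when $\beta<1$.
\item \textbf{Option 2:} $v^k:=y^{k-1}$. This is the past-extragradient, or optimistic gradient, method.
\end{itemize}
With the unrelaxed point $z^k:=x^k-\gamma Fy^k$, we have
\begin{equation}\label{eq:z}
x^{k+1}=(1-\beta)x^k+\beta z^k,\qquad x^k-z^k=\gamma Fy^k,\qquad z^k-y^k=\gamma(Fv^k-Fy^k).
\end{equation}
We write $t:=L\gamma$ and $r:=\rho/\gamma$, and set
\[
\psi:=1-4r-(1+4r)t^2,\qquad \sigma:=1-4r-4t^2,\qquad \hat\kappa:=\frac{2t^2(1+4r)}{1-2t^2}.
\]
The constant $\hat\kappa$ is used only when $\sigma>0$, in which case $t<\frac12$.

\subsection{One-iteration analysis}

For a sequence of triples of vectors $(a_k,b_k,c_k)$, $k\ge0$, let
\[
d_k:=\norm{a_k-b_k},\qquad e_k:=\norm{c_k-b_k},\qquad e_{-1}:=0.
\]
We call the sequence \emph{admissible} if, for all $k\ge0$, we have $a_{k+1}=(1-\beta)a_k+\beta c_k$ and
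\begin{gather}
\ip{a_k-c_k,b_k}\ge-r\norm{a_k-c_k}^2,\label{A1}\tag{A1}\\
e_k\le t\,d_k\quad\text{(Option 1)},\qquad\qquad e_k\le t\,(d_k+e_{k-1})\quad\text{(Option 2)}.\label{A2}\tag{A2}
\end{gather}

\begin{lemma}\label{le:two}
Let $\{(x^k,y^k)\}$ be generated by \eqref{EG}.
\begin{itemize}
\item[\rm(i)] If $\xs$ is a $\rho$-weak-Minty solution, then the \textbf{points} $(x^k-\xs,\,y^k-\xs,\,z^k-\xs)$ are admissible.
\item[\rm(ii)] If $\beta=1$ and $F$ is $\rho$-co-hypomonotone, then the \textbf{values} $(Fx^k,\,Fy^k,\,Fz^k)$ are admissible.
\end{itemize}
\end{lemma}

\begin{proof}
The three identities in \eqref{eq:z} give the three conditions in turn. The first gives the recursion for $a_k$; note that $z^k=x^{k+1}$ in (ii). By the second, \eqref{A1} is the weak-Minty inequality at $y^k$ multiplied by $\gamma$ in (i), and the co-hypomonotonicity inequality for $x^k,z^k$ divided by $\gamma$ in (ii). The third and Lipschitz continuity give
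\begin{equation}\label{eq:lip}
\norm{z^k-y^k}\le t\norm{v^k-y^k}\qquad\text{and}\qquad\norm{Fz^k-Fy^k}\le t\norm{Fv^k-Fy^k}.
\end{equation}
This is \eqref{A2} whenever $v^k=x^k$, which covers Option~1 and also $k=0$ in Option~2. For $k\ge1$ in Option~2, apply the triangle inequality to the right-hand sides. In (i), pass through $z^{k-1}$ and use $\norm{y^k-z^{k-1}}=\eta\norm{Fy^{k-1}}=\beta d_k\le d_k$. In (ii), pass through $Fz^{k-1}=Fx^k$.
\end{proof}

\begin{lemma}\label{le:descent}
Every admissible sequence satisfies
\begin{align}
\norm{a_{k+1}}^2&\le\norm{a_k}^2-\beta\psi d_k^2&&\text{in Option 1},\label{D1}\\
\norm{a_{k+1}}^2+\beta\hat\kappa e_k^2&\le\norm{a_k}^2+\beta\hat\kappa e_{k-1}^2-\beta\sigma d_k^2&&\text{in Option 2, if $\sigma>0$}.\label{D2}
\end{align}
\end{lemma}

\begin{proof}
By the convexity of $\norm{\cdot}^2$, then \eqref{A1}, and then $\norm{a_k-c_k}^2\le2d_k^2+2e_k^2$, we have
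\begin{equation}\label{eq:three}
\begin{aligned}
\tfrac1\beta\big(\norm{a_{k+1}}^2-\norm{a_k}^2\big)\le\norm{c_k}^2-\norm{a_k}^2
&=e_k^2-d_k^2-2\ip{a_k-c_k,b_k}\\
&\le(1+4r)e_k^2-(1-4r)d_k^2.
\end{aligned}
\end{equation}
In Option~1, inserting $e_k\le td_k$ gives \eqref{D1}. In Option~2, \eqref{A2} implies
\begin{equation}\label{eq:e}
e_k^2\le2t^2(d_k^2+e_{k-1}^2).
\end{equation}
Multiplying by $\frac{1+4r}{1-2t^2}=1+4r+\hat\kappa$, we get $(1+4r+\hat\kappa)e_k^2\le\hat\kappa(d_k^2+e_{k-1}^2)$. Adding this to \eqref{eq:three} gives \eqref{D2}, since $1-4r-\hat\kappa=\frac{\sigma}{1-2t^2}\ge\sigma$.
\end{proof}

\subsection{Convergence analysis}

The following is \cite[Theorem~3.1]{TD}, with its stepsize intervals written as quadratic inequalities.

\begin{theorem}\label{th:main}
Let $F$ be $L$-Lipschitz continuous, let $\xs$ be a $\rho$-weak-Minty solution of \eqref{NE}, and let $\{(x^k,y^k)\}$ be generated by \eqref{EG}. Put $R:=\norm{x^0-\xs}$. The following hold for all $k\ge0$.
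\begin{itemize}
\item[\rm(a)] \textbf{Extragradient method.} In Option~1, suppose that $\Delta:=\beta\eta-6\beta^2\rho-(3L\rho+1)L\eta^2>0$, and let $C_\rho:=\frac{\beta^2}{\eta\Delta}$. Then
\begin{equation}\label{a1}
\min_{0\le l\le k}\norm{Fx^l}^2\le\frac1{k+1}\sum_{l=0}^k\norm{Fx^l}^2\le\frac{C_\rho R^2}{k+1}.
\end{equation}
Moreover, $\norm{x^k-\xs}$ is nonincreasing, and $\norm{x^k-y^k}$, $\norm{Fx^k}$, and $\norm{Fy^k}$ tend to $0$.

If also $\beta=1$ and $F$ is $\rho$-co-hypomonotone, then $\psi=1-\frac{4\rho}{\eta}-L^2\eta(\eta+4\rho)>0$ and
\begin{equation}\label{a2}
\norm{Fx^{k+1}}^2\le\norm{Fx^k}^2-\psi\norm{Fy^k-Fx^k}^2,\qquad\norm{Fx^k}^2\le\frac{C_\rho R^2}{k+1}.
\end{equation}

\item[\rm(b)] \textbf{Past-extragradient method.} In Option~2, suppose that $\hat\Delta:=\beta\eta-3L\eta^2-4\rho>0$, and let $\hat C_\rho:=\frac{2L^2\eta^2+3}{\eta\hat\Delta}$ and $\kappa:=\frac{(2L^2\eta^2+3)L}{2\hat\Delta}$. Then
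\begin{equation}\label{b1}
\min_{0\le l\le k}\norm{Fx^l}^2\le\frac1{k+1}\sum_{l=0}^k\big[\norm{Fx^l}^2+\kappa\norm{x^l-y^{l-1}}^2\big]\le\frac{\hat C_\rho R^2}{k+1}.
\end{equation}
Moreover, $\norm{x^k-y^k}$, $\norm{x^{k+1}-y^k}$, $\norm{Fx^k}$, and $\norm{Fy^k}$ tend to $0$.

If also $\beta=1$ and $F$ is $\rho$-co-hypomonotone, then $\hat\kappa=\frac{2(\eta+4\rho)L^2\eta}{1-2L^2\eta^2}$, and $E_k:=\norm{Fx^k}^2+\hat\kappa\norm{Fx^k-Fy^{k-1}}^2$ satisfies
\begin{equation}\label{b2}
E_{k+1}\le E_k,\qquad\norm{Fx^k}^2\le E_k\le\max\Big\{\frac{L^2\hat\kappa}{\kappa},1\Big\}\frac{\hat C_\rho R^2}{k+1}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}[The stepsize conditions]\label{re:step}
The condition $\Delta>0$ is exactly the interval for $\eta$ in \cite[Theorem~3.1(a)]{TD}, and it implies the bound on $L\rho$ assumed there. The condition $\hat\Delta>0$ is the one imposed in the proof of \cite[Theorem~3.1(b)]{TD}. It is equivalent to the positivity of $\kappa$ and $\hat C_\rho$ asserted in that statement. Its discriminant is $\beta^2-48L\rho$, whereas the printed interval has $\beta^2-12L\rho$ and so describes $\beta\eta-3L\eta^2-\rho>0$.

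On that larger interval, even convergence can fail. On $\mathbb{C}\cong\R^2$, take $q:=\exp(\mathrm{i}/6)$, $\lambda:=\frac{q(1-q)}{2q-1}$, and $Fx:=\lambda x$. Then $L=|\lambda|<\frac16$. Since $\frac1\lambda=\frac1{1-q}-\frac1q$, the mapping $F$ is co-hypomonotone with $\rho=-\mathrm{Re}\frac1\lambda=\cos\frac16-\frac12\in(0,\frac12)$. Hence $\beta=\eta=1$ satisfies the printed conditions. Option~2 becomes $y^{k+1}=(1-2\lambda)y^k+\lambda y^{k-1}$, with characteristic roots $q$ and $q':=1-2\lambda-q$. Therefore $y^k-q'y^{k-1}=q^k(q+\lambda)x^0$, and $Fy^k\not\to0$ for any $x^0\ne0$.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
In each part, we apply Lemma~\ref{le:descent} first to the points and then to the values. The symbols $d_k$ and $e_k$ refer to the points, so $d_k=\norm{x^k-y^k}=\gamma\norm{Fv^k}$.

\smallskip
(a) Since $0<\Delta=\beta^2\gamma(1-t-6r-3rt^2)$, we have $t<1$, and hence $\Delta\le\beta^2\gamma\psi$. Thus $\psi>0$ and $\beta\gamma^2\psi\ge1/C_\rho$. For the points, \eqref{D1} now gives
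\[
\norm{x^{k+1}-\xs}^2\le\norm{x^k-\xs}^2-\norm{Fx^k}^2/C_\rho.
\]
So the distance is nonincreasing, and summing proves \eqref{a1} and $Fx^k\to0$. The other limits follow from $d_k=\gamma\norm{Fx^k}$ and $\norm{Fy^k}\le\norm{Fx^k}+Ld_k$.

For the values, \eqref{D1} is the first inequality of \eqref{a2}. The minimum in \eqref{a1} is therefore attained at $l=k$, which gives the second.

\smallskip
(b) Since $0<\hat\Delta=\gamma[\beta^2(1-3t)-4r]$, we have $t<\frac13$ and $\hat\Delta\le\gamma(1-3t-4r)\le\gamma(\sigma-\frac t2)$. Thus
\begin{equation}\label{eq:const}
\sigma>0,\qquad\frac1{\hat C_\rho}\le\frac{\beta\gamma^2}{3}\Big(\sigma-\frac t2\Big),\qquad\frac{\kappa}{\hat C_\rho}=\frac{\beta t}2.
\end{equation}
Let $S:=\sum_{k\ge0}d_k^2$ and $h_k:=\norm{x^k-y^{k-1}}$, so that $h_0=0$. Summing \eqref{D2} for the points gives $\beta\sigma S\le R^2$. By \eqref{eq:e}, convexity, and $\gamma\norm{Fx^k}\le d_k+th_k$, respectively,
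\[
e_k^2\le\tfrac12(d_k^2+e_{k-1}^2),\qquad h_{k+1}^2\le(1-\beta)d_k^2+\beta e_k^2,\qquad\gamma^2\norm{Fx^k}^2\le2d_k^2+h_k^2.
\]
Taking partial sums, we obtain in turn $\sum e_k^2\le S$, $\sum h_k^2\le S$, and $\gamma^2\sum\norm{Fx^k}^2\le3S$. As $d_k=\gamma\norm{Fy^{k-1}}$, all four limits follow. By \eqref{eq:const},
\[
\frac1{\hat C_\rho}\sum_{k\ge0}\big[\norm{Fx^k}^2+\kappa h_k^2\big]\le\beta\Big(\sigma-\frac t2\Big)S+\frac{\beta t}2S=\beta\sigma S\le R^2,
\]
which proves \eqref{b1}.

For the values, \eqref{D2} gives $E_{k+1}\le E_k$, so $E_k\le\frac1{k+1}\sum_{l=0}^kE_l$. Since $E_l\le\norm{Fx^l}^2+L^2\hat\kappa h_l^2$, the bound \eqref{b2} follows from \eqref{b1}.
\end{proof}

\section{Larger Parameter Ranges for the Last Iterate}\label{sec:more}

This section is not needed for Theorem~\ref{th:main}. The computer-assisted last-iterate results of \cite[Theorems~4.2 and~4.4]{GTHG} allow $L\rho$ up to $\frac18$ in Option~1 and up to $\frac5{62}$ in Option~2. The points and the values share one more inequality, and with it we reach $\frac18$ and $\frac1{12}>\frac5{62}$.

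\begin{theorem}\label{th:more}
Let $F$ be $L$-Lipschitz continuous and $\rho$-co-hypomonotone, with $F\xs=0$. Let $\{(x^k,y^k)\}$ be generated by \eqref{EG} with $\beta=1$ and $\eta\ge4\rho$, and put $R:=\norm{x^0-\xs}$.
\begin{itemize}
\item[\rm(a)] In Option~1, if $\eta\le\frac1{2L}$, then $\norm{Fx^k}^2\le\frac{16R^2}{\eta^2(k+1)}$ for all $k\ge0$.
\item[\rm(b)] In Option~2, if $\eta\le\frac1{3L}$, then $\norm{Fx^k}^2\le\frac{61R^2}{\eta^2(k+1)}$ for all $k\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
For either sequence in Lemma~\ref{le:two}, let $P:=c_k-b_k$ and $Q:=a_k-b_k$. Let $V:=v^k-y^k$ for the points and $V:=Fv^k-Fy^k$ for the values. In both cases,
\[
\norm{P}\le t\norm{V}\qquad\text{and}\qquad\ip{P,V}\ge-r\norm{P}^2\ge-\tfrac14\norm{P}^2.
\]
The first bound is \eqref{eq:lip}. By the third identity in \eqref{eq:z}, the second is co-hypomonotonicity for the pair $v^k,y^k$ (points) or $z^k,y^k$ (values). The identity in \eqref{eq:three} and \eqref{A1} with $r\le\frac14$ give
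\begin{equation}\label{eq:PQ}
\norm{a_{k+1}}^2-\norm{a_k}^2\le\norm{P}^2-\norm{Q}^2+\tfrac12\norm{P-Q}^2=\tfrac32\norm{P}^2-\tfrac12\norm{Q}^2-\ip{P,Q}.
\end{equation}

(a) Here $V=Q$ and $t\le\frac12$, so the right-hand side is at most $\frac74\norm{P}^2-\frac12\norm{Q}^2\le-\frac1{16}\norm{Q}^2$. For the points, this gives $\eta^2\sum\norm{Fx^k}^2\le16R^2$. For the values, it shows that $\norm{Fx^k}$ is nonincreasing. The claim follows.

(b) Here $\norm{Q-V}=e_{k-1}$ and $t\le\frac13$. Using \eqref{eq:PQ}, maximizing over $Q$, and then using $\norm{2V-P}^2\le4\norm{V}^2+2\norm{P}^2$, we get
\begin{align*}
\norm{a_{k+1}}^2+e_k^2-\norm{a_k}^2-e_{k-1}^2+\tfrac1{26}d_k^2
&\le\tfrac52\norm{P}^2-\norm{V}^2+\ip{Q,2V-P}-\tfrac{19}{13}\norm{Q}^2\\
&\le\tfrac52\norm{P}^2-\norm{V}^2+\tfrac{13}{76}\norm{2V-P}^2\\
&\le\tfrac6{19}\big(9\norm{P}^2-\norm{V}^2\big)\le0.
\end{align*}
For the values, this shows that $G_k:=\norm{Fx^k}^2+\norm{Fx^k-Fy^{k-1}}^2$ is nonincreasing. For the points, it gives $\sum d_k^2\le26R^2$, and \eqref{eq:e} again gives $\sum e_k^2\le\sum d_k^2$. With $d_k$ and $e_k$ referring to the points,
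\[
\eta^2G_k\le(d_k+te_{k-1})^2+t^2e_{k-1}^2\le2d_k^2+\tfrac13e_{k-1}^2.
\]
Hence $(k+1)\eta^2G_k\le\eta^2\sum_{l=0}^kG_l\le\frac73\cdot26R^2\le61R^2$.
\end{proof}

\section{Conclusion and Further Remarks}

For both methods, the decrease of the residual is the distance estimate applied to the values of $F$. A single descent lemma therefore gives the best-iterate and the last-iterate rates. The proofs hold unchanged in any real Hilbert space. The restriction $\beta=1$ in the last-iterate statements comes from Lemma~\ref{le:two}(ii): a nonlinear $F$ need not preserve the convex combination in \eqref{eq:z}. We do not claim that the parameter ranges in Theorem~\ref{th:more} are optimal.

\end{document}
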